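# A Short Proof of the Error Bound for Neural Collapse with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu, Yaras, Balzano, and Qu stated a local error bound for the regularized unconstrained feature model with $K\ge2$ balanced classes of $n$ samples each. The bound yields local linear convergence of gradient descent to neural collapse. We give a short, self-contained proof. Completing squares and taking one singular value decomposition gives both the optimal solution set and quadratic growth around it, and the trapezoidal rule converts growth into the error bound. The proof covers the mean squared error loss with bias in every feature dimension $d$. It also covers the cross-entropy loss without bias whenever $d\ge K-1$, for which the original theorem required $K=2$. In both cases the regularization parameters must satisfy $\lambda_W\lambda_H\ne1/(nK^2)$. We show that this condition is necessary, which corrects the value $1/K^2$ printed in the original theorems.

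## 1. Introduction

Late in the training of a deep classifier, the last-layer features of each class tend to merge, their centered means form a regular simplex, and the classifier aligns with that simplex. Papyan et al. [8] called this *neural collapse* (NC). This paper concerns the inequality that governs how fast gradient descent approaches such a configuration in the standard simplified model.

**NC in the unconstrained feature model.** The model of [3, 7] treats the features as decision variables. With $K$ classes, $n$ samples per class, and $N=nK$, it reads

$$\min_{W,H,b}\ \frac1N\sum_{k=1}^K\sum_{i=1}^n\mathcal L(W^Th_{k,i}+b,y_k)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2. \tag{1}$$

Here $W\in\mathbb R^{d\times K}$ is the classifier, $H\in\mathbb R^{d\times N}$ has columns $h_{k,i}$, $b\in\mathbb R^K$ is the bias, $y_k$ is the $k$-th standard basis vector, and $\lambda_W,\lambda_H>0$. The minimizers and the global landscape of this model have been studied for the mean squared error (MSE) loss [16] and the cross-entropy (CE) loss [17].

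**Error bounds and quadratic growth.** Let a smooth function $F$ on a Euclidean space attain its minimum $v^*$ on a set $\mathcal X$. An *error bound* holds if, for some $\delta,\kappa>0$,

$$\operatorname{dist}(x,\mathcal X)\le\kappa\|\nabla F(x)\|\qquad\text{whenever }\operatorname{dist}(x,\mathcal X)\le\delta. \tag{2}$$

Such bounds are a classical source of linear convergence rates [6]. For smooth functions they follow from quadratic growth; see Rebjock and Boumal [10, Section 2.2] and Yue et al. [15]. We use the following version and prove it in Section 3.1.

**Fact 1.** *Let $F$ be $C^3$ with $\mathcal X\neq\emptyset$, and let $\mu,M>0$. Suppose that whenever $\operatorname{dist}(x,\mathcal X)\le1$,*

$$F(x)-v^*\ge\mu\operatorname{dist}^2(x,\mathcal X) \tag{3}$$

*and $|D^3F(x)[u,u,u]|\le M\|u\|^3$ for all $u$. Then (2) holds with $\kappa=1/\mu$ and $\delta=\min\{1,6\mu/M\}$. On the same neighborhood, $\|\nabla F(x)\|^2\ge\mu(F(x)-v^*)$.*

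**Earlier work on the error bound.** Wang et al. [14] state (2) for the MSE loss as their Theorem 2, and for the CE loss with $K=2$ as their Theorem 4. Their workshop paper outlines a strategy based on first determining $\mathcal X$, but does not print the proofs.

The closest complete proofs we know concern regularized matrix factorization without a bias. Tao et al. [12] obtain the Kurdyka–Łojasiewicz (KL) exponent $1/2$ for two factors whose inner dimension equals the true rank. Chen et al. [1] prove an error bound at all critical points of wide regularized deep linear networks with squared loss. Their theorem allows any depth and target, and its proof classifies the critical points and then develops a long chain of estimates around them. General criteria are also available, based on the Morse–Bott property [10], on group actions [4], and, for factorized semidefinite programs, on strict complementarity [2].

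**Contributions of this work.** We prove both theorems of [14], with the corrected exceptional value $\lambda_W\lambda_H=1/(nK^2)$, from one algebraic identity and one short lemma. For the MSE loss, the optimality gap is an exact sum of squares, and these squares directly bound the distance to an explicit minimizer. Thus we need no prior description of $\mathcal X$, no critical point equations, no perturbation theory for singular vectors, and no tangent spaces or Hessian kernels. Replacing one square by a Bregman divergence handles the CE loss for all $K\ge2$ and $d\ge K-1$. The multiclass case was left open in [14].

The ingredients have precedents. Identity (7) below is the inequality behind the factorized formula for the nuclear norm [11], with its slack retained. That formula underlies [16, 17], and the slack is the quadratic form of the dual certificate used in [5, 12]. Lemma 5 is an elementary relative of the Procrustes estimate of Tu et al. [13]. Our contribution is to combine these ideas, using the fact that all nonzero singular values of the centered label matrix are equal.

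## 2. Main Results

Throughout, $K\ge2$ and $n,d\ge1$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\mathcal O^{p\times r}$ for the $p\times r$ matrices with orthonormal columns. Let $P^\perp=\mathbf 1_K\mathbf 1_K^T/K$ and $P=I_K-P^\perp$. Order the samples so that the label matrix is $Y=\mathbf 1_n^T\otimes I_K$, and set $E=PY/\sqrt n$. Then

$$EE^T=P,\qquad PE=E,\qquad E\mathbf 1_N=0,\qquad Y=\sqrt n\,E+\mathbf 1_K\mathbf 1_N^T/K. \tag{4}$$

Define

$$\lambda=\sqrt{\lambda_W\lambda_H},\qquad \lambda_0=\frac{\sqrt n}{N}=\frac1{K\sqrt n},\qquad \alpha=\sqrt{\lambda_W/\lambda_H},\qquad r=\min\{d,K-1\}.$$

For $t>0$, let

$$\mathcal M_t=\left\{(W,\alpha WE):\ W=\sqrt{t/\alpha}\;UV^T,\ U\in\mathcal O^{d\times r},\ V\in\mathcal O^{K\times r},\ PV=V\right\}.$$

When $d\ge K-1$, these are NC configurations: $W^TW=(t/\alpha)P$, and each $h_{k,i}$ is $\alpha/\sqrt n$ times the $k$-th column of $W$.

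We say that $F$ *grows quadratically* if, for every $\tau>0$, (3) holds on the ball $\|x\|\le\tau$ with some $\mu>0$ depending only on $\tau,\lambda_W,\lambda_H,n,K$.

### 2.1. Mean Squared Error Loss

With the MSE loss, Problem (1) becomes

$$\min_{W,H,b}\ F(W,H,b)=\frac1{2N}\|W^TH+b\mathbf 1_N^T-Y\|^2+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2. \tag{5}$$

**Proposition 1.** *For Problem (5), the following hold for every $d\geq1$.*

*(i) If $\lambda>\lambda_0$, then $\mathcal X=\{(0,0,\mathbf 1_K/K)\}$.*

*(ii) If $\lambda<\lambda_0$, then $\mathcal X=\mathcal M_t\times\{\mathbf 1_K/K\}$, where $t=\sqrt n-N\lambda$.*

*In both cases $F$ grows quadratically.*

The solution sets are known [14, 16]. Here they come out of the same computation as the growth estimate, which gives the main theorem.

**Theorem 2.** *For Problem (5), suppose that $\lambda_W\lambda_H\ne1/(nK^2)$. There exist $\delta_1,\kappa_1>0$, depending only on $\lambda_W,\lambda_H,n,K$, such that*

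$$\operatorname{dist}((W,H,b),\mathcal X)\le\kappa_1\|\nabla F(W,H,b)\|$$

*whenever $\operatorname{dist}((W,H,b),\mathcal X)\le\delta_1$.*

We add two remarks. First, $d$ is unrestricted and does not enter the constants. Second, the theorems of [14] exclude the value $1/K^2$, although the propositions there place the transition at $1/(nK^2)$. This appears to be a misprint. Proposition 6 in the Appendix shows that the error bound is false at $1/(nK^2)$ for both losses, so our hypothesis is the weakest possible.

### 2.2. Cross-Entropy Loss

As in [14], the CE model has no bias. For $Z\in\mathbb R^{K\times N}$ with columns $z_{k,i}$, let

$$f(Z)=\frac1N\sum_{k,i}\Big(\log\sum_{j=1}^Ke^{(z_{k,i})_j}-(z_{k,i})_k\Big).$$

The problem is

$$\min_{W,H}\ F(W,H)=f(W^TH)+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2. \tag{6}$$

**Proposition 3.** *For Problem (6) with $d\ge K-1$, the following hold.*

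*(i) If $\lambda>\lambda_0$, then $\mathcal X=\{(0,0)\}$.*

*(ii) If $\lambda<\lambda_0$, then $\mathcal X=\mathcal M_t$, where $t=\sqrt n\log\big(1/(\sqrt n\lambda)-K+1\big)$.*

*In both cases $F$ grows quadratically.*

**Theorem 4.** *For Problem (6), suppose that $d\ge K-1$ and $\lambda_W\lambda_H\ne1/(nK^2)$. There exist $\delta_2,\kappa_2>0$, depending only on $\lambda_W,\lambda_H,n,K$, such that*

$$\operatorname{dist}((W,H),\mathcal X)\le\kappa_2\|\nabla F(W,H)\|$$

*whenever $\operatorname{dist}((W,H),\mathcal X)\le\delta_2$.*

This contains the case $K=2$, $d\ge2$ stated in [14].

## 3. Proofs of the Main Results

### 3.1. From Quadratic Growth to the Error Bound

**Proof of Fact 1.** Suppose that $0<\operatorname{dist}(x,\mathcal X)\le\delta$, the case $x\in\mathcal X$ being trivial. Let $x^*\in\mathcal X$ be nearest to $x$, and put $\Delta=x-x^*$ and $g(s)=F(x^*+s\Delta)$. Since $g'(0)=0$, the trapezoidal rule with remainder gives

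$$\langle\nabla F(x),\Delta\rangle=g'(1)=2\big(g(1)-g(0)\big)+\int_0^1s(1-s)g'''(s)\,ds\ge2(F(x)-v^*)-\frac M6\|\Delta\|^3.$$

By the choice of $\delta$, we have $M\|\Delta\|^3/6\le\mu\|\Delta\|^2\le F(x)-v^*$. Hence

$$\|\nabla F(x)\|\,\|\Delta\|\ge F(x)-v^*\ge\mu\|\Delta\|^2,$$

and both conclusions follow. ∎

**Proof of Theorems 2 and 4, given Propositions 1 and 3.** Since $r\le K-1$, the set $\{x:\operatorname{dist}(x,\mathcal X)\le1\}$ lies in a ball whose radius depends only on $\lambda_W,\lambda_H,n,K$. The propositions give (3) on this ball. The third derivative of $F$ is bounded there independently of $d$, because the loss is a fixed smooth function of $W^TH$ (and $b$) and $\|W^TH\|\le\|W\|\|H\|$. Apply Fact 1. ∎

### 3.2. An Identity and a Rounding Lemma

The change of variables $(W,H)\mapsto(\sqrt\alpha\,W,H/\sqrt\alpha)$ preserves $W^TH$ and makes both regularization parameters equal to $\lambda$. It changes distances and gradient norms by factors bounded in terms of $\alpha$. For the rest of Section 3 we may therefore assume that $\lambda_W=\lambda_H=\lambda$ and $\alpha=1$.

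Set

$$R=\tfrac12\big(\|W\|^2+\|H\|^2\big),\qquad S=\|H-WE\|^2+\|WP^\perp\|^2.$$

Expanding $S$ and using $\|WE\|=\|WP\|$ gives

$$R=\langle E,W^TH\rangle+\tfrac12S. \tag{7}$$

Regard $WP$ as a map from the $(K-1)$-dimensional space $\mathbf 1_K^\perp$ to $\mathbb R^d$, and take a thin singular value decomposition:

$$WP=U\Sigma V^T,\qquad U\in\mathcal O^{d\times r},\quad V\in\mathcal O^{K\times r},\quad PV=V. \tag{8}$$

Here $\Sigma$ is diagonal and nonnegative. We round $(W,H)$ to $\mathcal M_t$ by replacing $\Sigma$ with $\sqrt t\,I$.

**Lemma 5.** *Let $t>0$, let $(W,H)$ be arbitrary, and put $T=V^TW^THE^TV-tI_r$, with $V$ as in (8). Then*

$$\operatorname{dist}((W,H),\mathcal M_t)\le\sqrt{2/t}\,\|T\|+3\sqrt S.$$

**Proof.** Let $\rho=\sqrt t$ and $B=H-WE$. Since $WV=U\Sigma$ and $EE^TV=V$,

$$T=(\Sigma+\rho I)(\Sigma-\rho I)+\Sigma U^TBE^TV.$$

Multiply on the left by $(\Sigma+\rho I)^{-1}$. This matrix has spectral norm at most $1/\rho$, while $(\Sigma+\rho I)^{-1}\Sigma$, $U$, $V$, and $E$ have spectral norm at most $1$. Therefore

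$$\|\Sigma-\rho I\|\le\|T\|/\rho+\|B\|.$$

The difference between $(W,H)$ and the point $(\rho UV^T,\rho UV^TE)\in\mathcal M_t$ is

$$\big(U(\Sigma-\rho I)V^T,\ U(\Sigma-\rho I)V^TE\big)+\big(WP^\perp,\ B\big).$$

Its norm is at most $\sqrt2\,\|\Sigma-\rho I\|+\sqrt S$. Since $\|B\|\le\sqrt S$, the lemma follows. ∎

To prove each proposition, we show that $F$ equals a constant $F_0$ on the claimed solution set. We then show that, on every ball $\|x\|\le\tau$, $F-F_0$ is at least a positive multiple of the squared distance to that set. As the set is closed and nonempty, this identifies $\mathcal X$ and proves quadratic growth. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\tau,\lambda,n,K$.

### 3.3. Proof of Proposition 1

Put $c=b-\mathbf 1_K/K$ and $Z=W^TH+c\mathbf 1_N^T$. By (4) and (7),

$$F=\frac1{2N}\|Z-\sqrt nE\|^2+\lambda R,\qquad \langle E,Z\rangle=R-\tfrac12S. \tag{9}$$

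*(i)* Expanding the square in (9) gives

$$F=F_0+\frac1{2N}\|Z\|^2+\frac{\lambda_0}2S+(\lambda-\lambda_0)R,\qquad F_0=F(0,0,\mathbf 1_K/K). \tag{10}$$

If $\lambda>\lambda_0$, then $\|W\|,\|H\|,\|Z\|\lesssim\sqrt{F-F_0}$. The same bound holds for $\|c\|$, because $\sqrt N\|c\|=\|Z-W^TH\|\le\|Z\|+\tau\|H\|$. This proves (i).

*(ii)* Now $t=\sqrt n-N\lambda>0$. Substituting $R=\langle E,Z\rangle+S/2$ into (9) and completing the square gives

$$F=\text{const}+\frac1{2N}\|Z-tE\|^2+\frac\lambda2S.$$

With $V$ from (8), write

$$Z-tE=A-tG,\qquad A=Z-tVV^TE,\qquad G=(P-VV^T)E.$$

If $d\ge K-1$, then $G=0$. In general, $\|G\|^2=K-1-r$ is constant. Also $\langle A,G\rangle=0$, since $WG=0$, $G\mathbf 1_N=0$, and $V^TG=0$. Thus, for a constant $F_0$,

$$F=F_0+\frac1{2N}\|A\|^2+\frac\lambda2S. \tag{11}$$

On $\mathcal M_t\times\{\mathbf 1_K/K\}$ we have $A=0$ and $S=0$, so $F=F_0$ there.

At any point, (4) gives

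$$T=V^TAE^TV,\qquad Nc=A\mathbf 1_N-W^T(H-WE)\mathbf 1_N.$$

Hence $\|T\|\le\|A\|$ and $\sqrt N\|c\|\le\|A\|+\tau\sqrt S$. By Lemma 5 and (11),

$$\operatorname{dist}((W,H),\mathcal M_t)+\|c\|\lesssim\|A\|+\sqrt S\lesssim\sqrt{F-F_0}.$$

This proves (ii) and completes the proof of Theorem 2. ∎

### 3.4. Proof of Proposition 3

Let $t\ge0$ and $a=e^{t/\sqrt n}$. A column of $tE$ belonging to class $k$ has softmax

$$\frac{(a-1)y_k+\mathbf 1_K}{a+K-1}=y_k-\frac{K}{a+K-1}Py_k.$$

Consequently,

$$\nabla f(tE)=-\ell E,\qquad\text{where }\ \ell=\frac1{\sqrt n\,(a+K-1)}.$$

Consider the Bregman divergence $D_t(Z)=f(Z)-f(tE)+\ell\langle E,Z-tE\rangle$. At a point with softmax $p$, the Hessian of log-sum-exp is the quadratic form

$$v\mapsto\sum_jp_j(v_j-p^Tv)^2\ge(\min_jp_j)\,\|Pv\|^2.$$

Softmax entries are bounded away from zero on bounded sets. For $Z=W^TH$, Taylor's formula therefore gives

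$$D_t(Z)\gtrsim\|P(Z-tE)\|^2, \tag{12}$$

with a constant that also depends on $t$. By (7),

$$F=F_0+D_t(Z)+\frac\ell2S+(\lambda-\ell)R,\qquad F_0=f(tE)+\ell t(K-1). \tag{13}$$

*(i)* Take $t=0$, so that $\ell=\lambda_0$ and $F_0=F(0,0)$. Then $F-F_0\ge(\lambda-\lambda_0)R$, which proves (i).

*(ii)* The value of $t$ in the proposition is positive and gives $\ell=\lambda$. Since $d\ge K-1$, on $\mathcal M_t$ we have $VV^T=P$, $Z=tE$, and $S=0$, so $F=F_0$ there. At any point, $T=V^TP(Z-tE)E^TV$. By Lemma 5, (12), and (13),

$$\operatorname{dist}((W,H),\mathcal M_t)\lesssim\|P(Z-tE)\|+\sqrt S\lesssim\sqrt{F-F_0}.$$

This proves (ii) and completes the proof of Theorem 4. ∎

## 4. Conclusions

For balanced classes and $\lambda_W\lambda_H\ne1/(nK^2)$, the local error bound follows from an exact decomposition of the optimality gap and a rounding of singular values. The argument covers the MSE loss in every dimension and the CE loss for every $K\ge2$ with $d\ge K-1$. It does not treat imbalanced classes, or the CE loss with $d<K-1$.

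## Appendix

### Failure of the Error Bound at the Threshold

**Proposition 6.** *If $\lambda_W\lambda_H=1/(nK^2)$, the error bound (2) fails for both Problems (5) and (6).*

**Proof.** Rescale as in Section 3.2. By (10), and by (13) with $t=0$, both objectives have the form

$$F=F_0+D(Z)+\frac{\lambda_0}2S.$$

Here $D(Z)=\|Z\|^2/(2N)$ for the MSE loss and $D=D_0$ for the CE loss. In each case $D$ is smooth and nonnegative, $D(0)=0$, and $D(Z)=0$ implies $PZ=0$.

A minimizer therefore satisfies $H=WE$, $W=WP$, and $0=PZE^T=W^TW$. Thus $W=0$ and $H=0$. For the MSE loss, $Z=0$ also forces $c=0$. So $\mathcal X$ is a single point.

Fix $W_0=W_0P\ne0$ and consider $(W,H)=(\epsilon W_0,\epsilon W_0E)$, with $c=0$ in the MSE case. The nonnegative function $S$ vanishes on this line, and hence so does its gradient. Moreover, $\nabla D(Z)=O(\|Z\|)=O(\epsilon^2)$. The chain rule gives $\|\nabla F\|=O(\epsilon^2)$, whereas the distance to $\mathcal X$ is $\sqrt2\,\epsilon\|W_0\|$. Letting $\epsilon\downarrow0$ contradicts (2). ∎

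### Local Linear Convergence of Gradient Descent

For completeness, we derive the convergence rate by the argument of Polyak [9].

**Corollary 7.** *Under the assumptions of Theorem 2 or Theorem 4, there are $\mu,L>0$ and a neighborhood $\Omega$ of $\mathcal X$ with the following property. If $x^0\in\Omega$, $0<\eta\le1/L$, and $x^{k+1}=x^k-\eta\nabla F(x^k)$, then*

$$F(x^{k+1})-v^*\le(1-\eta\mu/2)\big(F(x^k)-v^*\big),$$

*and $x^k$ converges R-linearly to a point of $\mathcal X$.*

**Proof.** Take $\mu$ and $\delta$ from Fact 1. Let $L\ge\mu$ bound the spectral norm of $\nabla^2F$ on the $\delta$-neighborhood of $\mathcal X$, and set

$$\Omega=\{x:\operatorname{dist}(x,\mathcal X)\le\delta/2,\ F(x)-v^*\le\mu\delta^2/4\}.$$

If $x^k\in\Omega$, then $\|\nabla F(x^k)\|\le L\delta/2$, so the segment from $x^k$ to $x^{k+1}$ stays within distance $\delta$ of $\mathcal X$. Taylor's formula and Fact 1 give

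$$F(x^{k+1})\le F(x^k)-\frac\eta2\|\nabla F(x^k)\|^2\le F(x^k)-\frac{\eta\mu}2\big(F(x^k)-v^*\big).$$

By (3), $x^{k+1}\in\Omega$, so the estimate holds for all $k$. Finally, $\|x^{k+1}-x^k\|^2\le2\eta(F(x^k)-v^*)$ decays geometrically. The iterates therefore converge R-linearly, and their limit has value $v^*$. ∎
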